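# Discretized Sparse CCA: Sharp Le Cam Rates and Precision Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The computational lower bounds of Gao, Ma and Zhou for sparse CCA and sparse PCA rely on rounding the data to $t$ binary places, with $t$ large enough for asymptotic equivalence. We determine how large $t$ must be. For an arbitrary class of centered, well-conditioned Gaussian laws on $\mathbb R^d$, we bound the Le Cam distance between $n$ rounded and $n$ exact observations from both sides by constant multiples of $\min\{1,4^{-t}\sqrt n\,\varepsilon\}$. Here $\varepsilon$ is the minimax Frobenius risk for the covariance, taken at sample sizes that differ by a constant factor in the two bounds. We assume that $\sqrt n\,\varepsilon$ exceeds a constant and, for the upper bound only, that $t$ is at least a fixed positive multiple of $\log(nd)$. For sparse CCA of large total dimension $d$ and rank at most $d/4$, with $n$ at most polynomial in $d$, the distance has exact order $\min\{1,4^{-t}\sqrt{d\min(n,d)}\}$ for every $t$. Thus the nuisance covariances, which do not affect the rate for estimating the canonical vectors, dictate the precision.

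## 1 Introduction

Sparse canonical correlation analysis (CCA) seeks a few highly correlated sparse linear combinations of two random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^m$. Gao, Ma and Zhou [6] found its minimax rates with unstructured marginal covariances. They also showed, under a Planted Clique hypothesis, that efficient procedures need a larger sample than these rates suggest.

A Turing machine cannot read Gaussian data. Following Ma and Wu [10], the authors of [6] therefore replace each entry $x$ by $[x]_t=2^{-t}\lfloor 2^tx\rfloor$ and show that the experiment barely changes. For $n$ Gaussian observations in $\mathbb R^d$ with covariance spectrum in $[1/M,M]$, their Lemma 8.1 bounds the Le Cam distance by
$$n(dM)^{3/2}t^{1/2}2^{-t}. \tag{1}$$
For sparse CCA they take $t=\lceil4\log_2(p+m+n)\rceil$. Later work has strengthened the reductions themselves [3, 4]. We are not aware of an earlier determination of this distance in high dimensions.

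This leaves three questions. How many bits does asymptotic equivalence require? Which randomization achieves it? Does the answer depend on the sparse parameter or on the nuisance?

### 1.1 Main contributions

**A lower bound for every class.** Let $\varepsilon_k$ be the minimax Frobenius risk from $k$ observations over any set of well-conditioned covariances. We show that the distance is at least $c\min\{1,4^{-t}\sqrt n\,\varepsilon_{Cn}\}$ whenever $\sqrt n\,\varepsilon_{Cn}\ge C$. No convexity, product structure or bound on the dimension is assumed. The proof combines a dimension-free estimate of the information inside a rounding cell with information-density thresholding, as in [12], and a Bhattacharyya bound, as in [8].

**An optimal reconstruction.** If $nd\le2^{at}$ for a fixed $a$, a two-stage randomization has error at most $C4^{-t}(1+\sqrt n\,\varepsilon_{\lfloor n/C\rfloor})$. Its first stage adapts the higher-order dither of quantization theory [7]. Its second stage uses a pilot estimator and sample splitting, as in [11]. Estimation bounds have similarly been used to bound the value of additional observations [9, 1]. The randomization behind (1) keeps each point in its rounding cell, and we show that all such randomizations need about twice as many bits.

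**The price of the nuisance.** In the regime $2n\le p=m\le n^a$ of [6], rank-one sparse CCA is asymptotically equivalent to its rounded version if and only if
$$t-\tfrac14\log_2(np)\to\infty .$$
For $p\asymp n$, the threshold is $\frac12\log_2n$ bits, compared with the $4\log_2n$ used in [6]. If instead the marginal covariances are identities and the sparsity $s$ is at least a fixed power of $n$, then $t-\frac14\log_2(s\log p)\to\infty$ suffices.

### 1.2 Organization

Section 2 defines the problem. Sections 3 and 4 state the lower and upper bounds, and Section 5 applies them to sparse CCA and sparse PCA. Section 6 contains the proofs.

### 1.3 Notation

We write $h=2^{-t}$, where $t\ge1$ is an integer. A *cell* is a cube on which $[\cdot]_t$ is constant. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. We set $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$ and write $\mathrm{KL}$ for relative entropy. Positive constants $c,C$ may change between lines. They depend only on $M$ and on parameters declared fixed, and $\asymp$ denotes equality up to such constants.

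## 2 Problem Formulation

### 2.1 Parameter spaces

Fix $M>1$. Let $\mathcal S_M^d$ be the set of symmetric $d\times d$ matrices with spectrum in $[1/M,M]$. Our general results concern an arbitrary nonempty $\Theta\subset\mathcal S_M^d$. Two examples come from [6].

The *sparse CCA class* $\mathcal F$ consists of joint covariances of dimension $d=p+m$ with
$$\Sigma_x\in\mathcal S_M^p,\quad \Sigma_y\in\mathcal S_M^m,\quad \Sigma_{xy}=\Sigma_xU\Lambda V'\Sigma_y,\quad U'\Sigma_xU=V'\Sigma_yV=I_r .$$
The matrices $U$ and $V$ have at most $s_u$ and $s_v$ nonzero rows, and $\Lambda$ is diagonal with entries in $[\lambda,1-1/M]$. We assume that $\mathcal F$ is nonempty. It is contained in $\mathcal S^d_{2M^2}$.

The *sparse PCA class* $\mathcal Q$ consists of the matrices $I_d+\tau vv'$, where $v$ is an $s$-sparse unit vector and $\tau\in[\lambda,3\lambda]$. For $\lambda\le1$ it is contained in $\mathcal S_4^d$.

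### 2.2 Le Cam distance and minimax risk

Let $P_\Sigma=N_d(0,\Sigma)^{\otimes n}$, and let $P^t_\Sigma$ be its image under entrywise rounding. Rounded data are a function of exact data, so the Le Cam distance is
$$\Delta_t(\Theta)=\inf_{\mathsf K}\ \sup_{\Sigma\in\Theta}\mathrm{TV}(\mathsf KP^t_\Sigma,P_\Sigma),$$
where $\mathsf K$ ranges over Markov kernels. We call the supremum the *error* of $\mathsf K$. The dyadic grids are nested, so $\Delta_t$ is nonincreasing in $t$.

For estimators based on $k\ge0$ exact observations, define
$$\varepsilon_k=\inf_{\widehat\Sigma}\ \sup_{\Sigma\in\Theta}\mathbb E\|\widehat\Sigma-\Sigma\|_F .$$

## 3 Lower Bounds

**Theorem 3.1.** There are an integer $C$ and a constant $c>0$, depending only on $M$, with the following property. For all $n,d,t$ and all $\Theta\subset\mathcal S_M^d$ such that $R:=\sqrt n\,\varepsilon_{Cn}\ge C$,
$$\Delta_t(\Theta)\ge c\min\{1,4^{-t}R\},\qquad \Delta_t(\Theta)\ge1-\frac{C}{(4^{-t}R)^2}. \tag{2}$$
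Moreover, every kernel whose output rounds back to its input has error at least
$$c\min\{1,4^{-t}R^2\}. \tag{3}$$

**Remark 3.1.** By (2), equivalence requires $t-\frac12\log_2R\to\infty$. By (3), a kernel that only fills in the missing digits requires $t-\log_2R\to\infty$. Between these thresholds, a successful kernel must also change digits that were observed correctly.

## 4 Reconstruction from Rounded Data

### 4.1 Reconstruction scheme

**First stage.** Fix an integer $q\ge3$, and let $U_0,\dots,U_q$ be independent and uniform on $[-\frac12,\frac12]$. Choose $\nu>0$ and an independent bounded variable $\zeta$ such that $U_0+\dots+U_q+\zeta$ has the same first $q-1$ moments as $N(0,\nu)$. Lemma 6.5 shows that this is possible. To each rounded entry, add an independent copy of
$$h/2+h\xi,\qquad \xi=U_1+\dots+U_q+\zeta .$$
The result is close in law to a sample from $N_d(0,\Sigma+\eta I)$, where $\eta=\nu h^2$.

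**Second stage.** Split this sample into halves. Compute a pilot estimate $\Gamma\in\mathcal S_M^d$ of $\Sigma$ from the first half, and multiply each observation in the second half by
$$T_\Gamma=(I+\eta\Gamma^{-1})^{-1/2}.$$
Then compute a new pilot from the transformed second half, and use it to transform the first half in the same way.

### 4.2 Theoretical guarantee

**Theorem 4.1.** Fix $a>0$. There is a constant $C$, depending only on $M$ and $a$, such that for every $\Theta\subset\mathcal S_M^d$, if $n\ge2$ and $nd\le2^{at}$, then
$$\Delta_t(\Theta)\le C\,4^{-t}\big(1+\sqrt n\,\varepsilon_{\lfloor n/C\rfloor}\big).$$

Under their stated conditions, Theorems 3.1 and 4.1 match whenever a constant-factor change in the sample size changes the minimax risk by at most a constant factor.

**Remark 4.1.** Since $a$ is arbitrary, $t$ may be any fixed positive multiple of $\log(nd)$. We do not know whether this restriction can be removed for general $\Theta$.

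## 5 Precision Barriers for Sparse CCA and Sparse PCA

**Theorem 5.1.** Fix $a>0$. Suppose that $d=p+m$ exceeds a sufficiently large constant, $2\le n\le d^a$ and $r\le d/4$. Then for every $t\ge1$,
$$\Delta_t(\mathcal F)\asymp\min\Big\{1,\ 4^{-t}\sqrt{d\min(n,d)}\Big\}.$$
If $4^{-t}\sqrt{d\min(n,d)}\to\infty$, then $\Delta_t(\mathcal F)\to1$. Both statements also hold for the experiment in (1), with unknown mean and covariance in $\mathcal S^d_M$. The upper bounds are attained using polynomially many real arithmetic, sampling and eigendecomposition operations.

**Theorem 5.2.** Fix $a>0$, and suppose that $n\ge2$ and $nd\le2^{at}$.

(i) If $\lambda\le1$, $2\le s\le d$, and $N_*=\min\{n\lambda^2,s\log(ed/s)\}$ exceeds a sufficiently large constant, then
$$\Delta_t(\mathcal Q)\asymp\min\{1,4^{-t}\sqrt{N_*}\}.$$

(ii) Let $r=1$ and $s=s_u+s_v$. The subclass of $\mathcal F$ with $\Sigma_x=I_p$ and $\Sigma_y=I_m$ has distance at most $C4^{-t}\sqrt{s\log(ed/s)}$.

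**Remark 5.1.** Le Cam distance compares all bounded decision problems, and the one behind Theorem 5.1 concerns the marginal covariances. The theorem identifies the coarsest asymptotically equivalent dyadic discretization. It does not say that estimating $U$ alone requires this precision.

## 6 Proofs

We stack the sample into a vector in $\mathbb R^{nd}$, so that $P_\Sigma$ has precision matrix $A_\Sigma=I_n\otimes\Sigma^{-1}$. On $\mathcal S_M^d$ we have $\|A_\Sigma-A_{\widetilde\Sigma}\|_F^2\asymp n\|\Sigma-\widetilde\Sigma\|_F^2$.

Let $P,\widetilde P$ be centered Gaussian laws whose precision matrices $A,\widetilde A$ have spectrum in $[1/M,M]$. With $\alpha=1/(2M^2)$,
$$\mathrm{KL}(P\|\widetilde P)\le C\|A-\widetilde A\|_F^2,\qquad \log\mathbb E_P(dP/d\widetilde P)^\alpha\le C\|A-\widetilde A\|_F^2 . \tag{4}$$
Both bounds follow from a second-order expansion of $\log\det$, since $A+\alpha(A-\widetilde A)\succeq I/(2M)$. By data processing, they also hold after rounding.

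We also use the variational inequality for relative entropy and its consequence for events:
$$\mathbb E_Q\varphi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\varphi,\qquad Q(E)\le\frac{\mathrm{KL}(Q\|P)+\log2}{\log(1/P(E))}. \tag{5}$$

### 6.1 Risk and packing

The first two lemmas are versions of the classical relation between risk and metric entropy [2]. Distances and balls refer to the Frobenius norm.

**Lemma 6.1.** There are constants $c_1,C_1$ with the following property. Let $k\ge1$, and let $\mathcal N$ be a maximal $\epsilon$-separated subset of $\Theta$. Suppose that every ball of radius $\rho\ge\epsilon$ centered in $\mathcal N$ contains at most $4e^{c_1k\rho^2}$ points of $\mathcal N$. Then, for known $\eta\in[0,1]$, some $\Theta$-valued estimator based on $k$ observations from $N_d(0,\Sigma+\eta I)$ has risk at most $C_1(\epsilon+k^{-1/2})$ on $\Theta$.

*Proof.* Let $S$ be the sample covariance minus $\eta I$, and take the point of $\mathcal N$ closest to $S$. Choose $\Sigma^*\in\mathcal N$ within $\epsilon$ of $\Sigma$.

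If a point $\Gamma$ at distance $\rho\ge4\epsilon$ from $\Sigma^*$ is selected, then
$$\langle S-\Sigma,\Gamma-\Sigma^*\rangle\ge\rho^2/2-\epsilon\rho\ge\rho^2/4 .$$
Since $\|\Gamma-\Sigma^*\|_{\rm op}\le M$, Bernstein's inequality for Gaussian quadratic forms bounds the probability of this event by $e^{-c_2k\rho^2}$.

Set $c_1=c_2/8$. The selected point lies at a distance in $[\rho,2\rho)$ from $\Sigma^*$ with probability at most $4e^{-c_2k\rho^2/2}$. Summing over dyadic shells proves the claim. ∎

**Lemma 6.2.** For each fixed $K$ there is an integer $C$ with the following property. If $R=\sqrt n\,\varepsilon_{Cn}\ge C$, then there are $N\ge\max\{1,R^2/C\}$ and a finite set $T\subset\Theta$ with
$$\log|T|\ge KN,\qquad N\le n\|\Sigma-\widetilde\Sigma\|_F^2\le16N\quad\text{for distinct }\Sigma,\widetilde\Sigma\in T. \tag{6}$$

*Proof.* Put $\epsilon=\varepsilon_{Cn}/(3C_1)$. For large $C$ we have $n\epsilon^2\ge\max\{1,R^2/C\}$.

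Suppose that (6) fails for every $N=n\rho^2$ with $\rho\ge\epsilon$. Then a $\rho$-separated subset of $\Theta$ inside a ball of radius $2\rho$ has fewer than $e^{Kn\rho^2}$ points. In particular, that many balls of radius $\rho$ cover the part of $\Theta$ inside the larger ball.

By repeated halving, a ball of radius $2^j\epsilon$, $j\ge1$, contains at most $\exp(Kn\epsilon^24^j/3)$ points of an $\epsilon$-separated subset of $\Theta$. Hence a ball of radius $\rho\ge\epsilon$ contains at most $e^{2Kn\rho^2}$ such points. If $c_1C\ge2K$, Lemma 6.1 gives $\varepsilon_{Cn}\le2C_1\epsilon$, a contradiction. ∎

### 6.2 Information inside a cell

In this subsection and the next, $X$ denotes the stacked sample and $Z=[X]_t$. The following lemma shows that a quadratic form still fluctuates inside a cell, even after an exponential reweighting of the cells.

**Lemma 6.3.** Fix $K$. There are $c,h_0>0$ such that the following holds for $h\le h_0$. Let $P=N(0,A^{-1})$, where $A$ has spectrum in $[1/M,M]$. Let $B\ne0$ be symmetric with $\|B\|_{\rm op}\le M$, and put
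$$b=\|B\|_F^2,\qquad F(x)=x'Bx/2,\qquad v(z)=\mathrm{Var}_P(F(X)\mid Z=z).$$
Then every law $Q$ on the grid with $\mathrm{KL}(Q\|P^t)\le Kb$ satisfies $\mathbb E_Qv(Z)\ge ch^2b$.

*Proof.* Extend $Q$ to a law of $X$ by using the conditional law of $P$ in each cell. This leaves the relative entropy unchanged. Write
$$g=Bx,\qquad y=Ax,\qquad \chi_i=\sin^2(\pi x_i/h).$$

**Step 1: integration by parts.** Define the vector field $V$ by $V_i=g_i\chi_i$. For any vector field $W$, put $\mathcal DW=y'W-\operatorname{div}W$. If each $W_i$ vanishes on the cell faces normal to the $i$th axis, then for smooth $\varphi$,
$$\mathbb E[\varphi\,\mathcal DW\mid Z]=\mathbb E[W'\nabla\varphi\mid Z]. \tag{7}$$
Both $V$ and its partial derivatives $\partial_jV$ have this property.

Taking $\varphi=1$ and $\varphi=F$ in (7) gives
$$\mathbb E[\mathcal DV\mid Z]=0,\qquad \mathrm{Cov}(F,\mathcal DV\mid Z)=\mathbb E\Big[\sum_ig_i^2\chi_i\,\Big|\,Z\Big].$$
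Since $\partial_i\mathcal DV=(AV)_i+\mathcal D(\partial_iV)$, two more applications of (7) give
$$\mathbb E[(\mathcal DV)^2\mid Z]=\mathbb E\Big[V'AV+\sum_{i,j}\partial_iV_j\,\partial_jV_i\,\Big|\,Z\Big]\le2b+Ch^{-2}\,\mathbb E[\|g\|^2\mid Z].$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_Qv(Z)\ge\frac{\big(\mathbb E_Q\sum_ig_i^2\chi_i\big)^2}{2b+Ch^{-2}\,\mathbb E_Q\|g\|^2}. \tag{8}$$

**Step 2: one-dimensional marginals.** We use the entropy form of the geometric Brascamp–Lieb inequality [5]. If unit vectors $e_i$ and weights $c_i\ge0$ satisfy $\sum_ic_ie_ie_i'\preceq I$, then every random vector $G$ satisfies
$$\sum_ic_i\,\mathrm{KL}\big(\mathcal L(e_i'G)\,\|\,N(0,1)\big)\le\mathrm{KL}\big(\mathcal L(G)\,\|\,N(0,I)\big).$$
The usual statement assumes $\sum_ic_ie_ie_i'=I$, and this version follows by adding vectors.

Let $w_i=\mathbb E_Pg_i^2\le M^3$ and $w=\sum_iw_i\in[b/M,Mb]$. Indices with $w_i=0$ may be discarded. Let $k_i$ and $l_i$ be the relative entropies of the $Q$-laws of $g_i$ and $y_i$ with respect to their $P$-laws.

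Apply the inequality to $G=A^{1/2}X$. The normalized rows $e_i$ of $BA^{-1/2}$ satisfy $\sum_iw_ie_ie_i'\preceq M^3I$. The normalized rows of $A^{1/2}$ satisfy $\sum_ie_ie_i'\preceq M^2I$. Therefore
$$\sum_iw_i(k_i+l_i)\le(M^3+M^5)Kb\le Cw. \tag{9}$$
By (5) with $\varphi=g_i^2/(4w_i)$, we have $\mathbb E_Qg_i^2\le4w_i(k_i+1)$. Thus the denominator in (8) is at most $Ch^{-2}b$.

**Step 3: the numerator.** Condition on $Z$ and on all coordinates of $X$ except the $i$th. If $|y_i|\le1/h$ somewhere on the remaining interval, the conditional density varies there by a factor of at most $e^{1+M}$.

On this interval $g_i$ is affine. Every affine function $\ell$ satisfies $\int_0^1\ell(u)^2\sin^2(\pi u)\,du\ge c\int_0^1\ell(u)^2\,du$. Hence
$$\mathbb E_Qg_i^2\chi_i\ge c\,\mathbb E_Q\big[g_i^2\mathbf 1\{|y_i|\le1/h\}\big].$$

Let $\epsilon\in(0,1)$ and $h^2\le\epsilon/M$. The events $E_i=\{g_i^2<\epsilon^2w_i\}$ and $\widetilde E_i=\{|y_i|>1/h\}$ each have $P$-probability at most $\epsilon$. By (5) and (9),
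$$\sum_iw_i\,Q(E_i\cup\widetilde E_i)\le\frac{Cw}{\log(1/\epsilon)}\le\frac w2$$
for a sufficiently small constant $\epsilon$. So $\mathbb E_Q\sum_ig_i^2\chi_i\ge cb$, and (8) proves the lemma. ∎

For two laws with densities $f,\tilde f$, define their affinity inside a cell by
$$\beta(z)=\int\sqrt{f(x\mid z)\tilde f(x\mid z)}\,dx .$$

**Lemma 6.4.** Fix $K$. There are $c,h_0>0$ such that for $h\le h_0$, any $P,\widetilde P$ as in (4), with $b=\|A-\widetilde A\|_F^2>0$, satisfy
$$P\big\{\beta(Z)>e^{-ch^2b}\big\}\le e^{-Kb}.$$

*Proof.* Put $B=\widetilde A-A$, and let $P_u$ have precision matrix $A+uB$ for $0\le u\le1$. Let $v_u$ be the conditional variance in Lemma 6.3 under $P_u$.

For the cell of $z$, the function $\psi(u)=\log\int_{\rm cell}e^{-x'(A+uB)x/2}dx$ has second derivative $v_u(z)$. Consequently
$$-\log\beta(z)=\frac{\psi(0)+\psi(1)}2-\psi(1/2)=\frac12\int_0^1\min(u,1-u)\,v_u(z)\,du .$$

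Let $E$ be any set of grid points with $P^t(E)>e^{-Kb}$, and put $Q=P^t(\cdot\mid E)$. Then $\mathrm{KL}(Q\|P^t)\le Kb$. Using (4) and (5) with $\varphi=\alpha\log(dP^t/dP_u^t)$, we obtain
$$\mathrm{KL}(Q\|P_u^t)\le(1+1/\alpha)Kb+Cb\qquad\text{for all }u .$$
Lemma 6.3 now gives $\mathbb E_Q[-\log\beta(Z)]\ge ch^2b$, with $c$ independent of $E$. Hence $E$ cannot be the set $\{-\log\beta<ch^2b\}$. ∎

### 6.3 Proof of Theorem 3.1

The proof has four steps. We first show that rounding loses information of order $h^2N$ on a packing set, while the information density fluctuates only on the scale $\sqrt N$. We then convert this loss into the two bounds in (2).

Take $T$ and $N$ from Lemma 6.2, with $K$ chosen below. Assume for now that $h\le h_0$. Let $\theta$ have the uniform law $\pi$ on $T$, and let $X\sim P_\theta$ have density $f_\theta$. Write $\bar f$ and $\bar P^t$ for the mixtures over $\pi$, and define
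$$i(\vartheta,x)=\log\frac{f_\vartheta(x)}{\bar f(x)},\qquad j(\vartheta,z)=\log\frac{P^t_\vartheta(z)}{\bar P^t(z)}.$$
Abbreviate
$$I=i(\theta,X),\qquad J=j(\theta,Z),\qquad D=I-J=\log\frac{f_\theta(X\mid Z)}{\bar f(X\mid Z)}.$$
Note that $\mathbb E[e^{-D}\mid\theta,Z]=1$. Fix any kernel, and let $\widehat X$ be its output and $\delta$ its error.

**Step 1: the lost information.** Fix $\theta_0\in T$ and write $J=\log(P^t_\theta/P^t_{\theta_0})+\log(P^t_{\theta_0}/\bar P^t)$. By (4) and Markov's inequality,
$$\mathbb P(J>2u)\le e^{CN-\alpha u}+e^{-u}.$$
Thus $\mathbb P(J>K_0N)\le e^{-10N}$ for some $K_0$ depending only on $M$. Set $K=K_0+10$.

Draw $\tilde\theta$ from the posterior given $Z$, conditionally independently of $\theta$. Let $\beta$ be the affinity of $P_\theta$ and $P_{\tilde\theta}$ in the cell of $Z$. The triple $(\theta,\tilde\theta,Z)$ has mass function
$$\pi(\theta)\,\pi(\tilde\theta)\,P^t_\theta(z)\,e^{j(\tilde\theta,z)},$$
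and $j(\tilde\theta,Z)$ has the law of $J$. Apply Lemma 6.4 to each pair of distinct points of $T$, with its constant large enough that the bound is $e^{-KN}$. For some $\kappa=ch^2N\le N$, we get
$$\mathbb P(\beta>e^{-\kappa})\le e^{-10N}+e^{K_0N}\big(e^{-KN}+|T|^{-1}\big)\le0.01\,e^{-\kappa}. \tag{10}$$

By the Cauchy–Schwarz inequality,
$$\mathbb E[e^{-D/2}\mid Z]=\int\sqrt{\bar f(x\mid Z)}\sum_\vartheta\pi(\vartheta\mid Z)\sqrt{f_\vartheta(x\mid Z)}\,dx\le\sqrt{\mathbb E[\beta\mid Z]}.$$
Since (10) gives $\mathbb E\beta\le2e^{-\kappa}$, it follows that
$$\mathbb P(D<\kappa/2)\le\sqrt2\,e^{-\kappa/4}. \tag{11}$$

Suppose the kernel stays in the cell of its input. Then $\delta\ge\mathbb E\,\mathrm{TV}(\mathsf K(\cdot\mid Z),P_\theta(\cdot\mid Z))$, and the same holds with $\tilde\theta$ in place of $\theta$. Total variation is at least one minus the affinity, so the triangle inequality gives
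$$\delta\ge\tfrac12\mathbb E(1-\beta)\ge0.49(1-e^{-\kappa}).$$
This proves (3).

**Step 2: fluctuations.** Put $\mu_\theta=\mathbb E[I\mid\theta]$. We have $\nabla_xi(\theta,X)=-A_\theta X+\mathbb E[A_\theta X\mid X]$. Conditional expectation minimizes mean squared error, so the Gaussian Poincaré inequality yields
$$\mathbb E(I-\mu_\theta)^2\le M\,\mathbb E\|(A_\theta-A_{\theta_0})X\|^2\le CN. \tag{12}$$

**Step 3: distance close to one.** Define $S(x)=\{\vartheta:i(\vartheta,x)>\mu_\vartheta-\kappa/8\}$. Since $\sum_\vartheta\pi(\vartheta)e^{i(\vartheta,x)}=1$, every $x$ satisfies
$$\sum_{\vartheta\in S(x)}\pi(\vartheta)e^{\mu_\vartheta}\le e^{\kappa/8}.$$
The posterior of $\theta$ given $(Z,\widehat X)$ is $\pi(\vartheta)e^{j(\vartheta,Z)}$. Hence
$$\mathbb P\{\theta\in S(\widehat X)\}\le\mathbb P(J>\mu_\theta-\kappa/4)+e^{-\kappa/8}.$$
By (11) and (12), the right side is at most $CN/\kappa^2$. By (12), we also have $\mathbb P\{\theta\in S(X)\}\ge1-CN/\kappa^2$. These two coverage probabilities differ by at most $\delta$, so
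$$\delta\ge1-C/(h^4N).$$

**Step 4: the linear bound.** For $\tau\in\mathbb R$, consider reporting a set $S\subset T$ and receiving the utility
$$\mathbf 1\{\theta\in S\}-\sum_{\vartheta\in S}\pi(\vartheta)e^{\mu_\vartheta+\tau}.$$
The expected utility of any rule equals $\mathbb E[(1-e^{\mu_\theta+\tau-I})\mathbf 1\{\theta\in S\}]$.

Given $X$, the best rule includes $\vartheta$ exactly when $i(\vartheta,X)>\mu_\vartheta+\tau$. Given only $Z$, the best rule does the same with $j(\vartheta,Z)$. The first rule always has utility in $[-1,1]$, so applying it to $\widehat X$ loses at most $2\delta$ in expectation. Comparing the two optimal values gives
$$\mathbb E\Big[\big|1-e^{\mu_\theta+\tau-I}\big|\ \mathbf 1\{\mu_\theta+\tau\text{ lies strictly between }I\text{ and }J\}\Big]\le2\delta. \tag{13}$$

By (12), we can choose $L=C\sqrt N\ge20$ such that $\mathcal A=\{|I-\mu_\theta|\le L/4\}$ has probability at least $0.99$. Let $H$ be the integral over $\tau\in[-L,L]$ of the random variable in (13). Then
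$$\mathbb EH\le4L\delta. \tag{14}$$
For $2\le x\le L/2$, on the event $\mathcal A\cap\{D\ge x\}$,
$$H\ge\int_0^x(1-e^{-u})\,du\ge x/2. \tag{15}$$

*Case 1: $\kappa\ge8$.* Use (15) with $x=\min(\kappa,L)/2$. By (11), $\mathbb EH\ge c\min(\kappa,L)$.

*Case 2: $\mathbb P(D>L/4)\ge0.1$.* Use (15) with $x=L/4$ to obtain $\mathbb EH\ge cL$.

*Case 3: neither condition holds.* Since $\mathbb P(D<-L/4)\le e^{-5}$, the event $\mathcal B=\{|J-\mu_\theta|\le L/2\}$ has probability at least $0.88$. It is determined by $(\theta,Z)$.

On $\mathcal B$, integrate only over thresholds within distance one of $J$. This gives
$$H\ge\begin{cases}D^2/3,&|D|\le1,\\ 1/3,&D>1,\\ (1-2/e)\,e^{-D},&D<-1.\end{cases}$$
In each case $H\ge\frac14(1-e^{-D/2})^2$. Moreover,
$$\mathbb E\big[(1-e^{-D/2})^2\mid\theta,Z\big]=\int\Big(\sqrt{f_\theta(x\mid Z)}-\sqrt{\bar f(x\mid Z)}\Big)^2dx. \tag{16}$$

By (10), with probability at least $0.99$ the squared Hellinger distance between $f_\theta(\cdot\mid Z)$ and $f_{\tilde\theta}(\cdot\mid Z)$ is at least $2(1-e^{-\kappa})\ge\kappa/5$. By the triangle inequality and the exchangeability of $\theta$ and $\tilde\theta$, the quantity (16) is at least $\kappa/20$ with probability at least $0.49$. Intersecting this event with $\mathcal B$ gives $\mathbb EH\ge c\kappa$.

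In all three cases, (14) yields
$$\delta\ge c\min\{1,\kappa/L\}\ge c\min\{1,h^2\sqrt N\}.$$
Since $N\ge R^2/C$, this proves the theorem for $h\le h_0$.

Only finitely many values of $t$ remain. For these, (2) follows from the monotonicity of $\Delta_t$ after adjusting constants. The first bound in (2) is then at least a positive constant, which also gives (3). ∎

### 6.4 Proof of Theorem 4.1

We first analyze the dither in one dimension.

**Lemma 6.5.** Fix $q\ge3$ and $\sigma>0$. The variable $\zeta$ and the constant $\nu$ of Section 4.1 exist. For every $\mu\in\mathbb R$ and $X\sim N(\mu,\sigma^2)$,
$$\chi^2\Big(\mathcal L\big([X]_t+h/2+h\xi\big)\ \Big\|\ N(\mu,\sigma^2+\nu h^2)\Big)\le Ch^{2q}.$$

*Proof.* The moment condition prescribes the first $q-1$ cumulants of $\zeta/\sqrt\nu$. These tend to the standard Gaussian cumulants as $\nu\to\infty$. The $q$-point Gauss–Hermite rule has positive weights and matches the Gaussian moments of orders $0,\dots,q-1$. Its Vandermonde matrix is invertible, so for large $\nu$ a small change of the weights gives the required law.

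Let $k$ be the density of $\xi$, and let $\phi_\sigma$ be the density of $N(0,\sigma^2)$. At the point $y=\mu+x$, the output has density
$$f(y)=\sum_{j\in y/h-1/2+\mathbb Z}k(j)\,\mathbb E\,\phi_\sigma\big(x-h(j+U_0)\big).$$
The Fourier transform of $k$ vanishes to order at least $q$ at the nonzero multiples of $2\pi$. Poisson summation therefore gives
$$\sum_{j\in u+\mathbb Z}j^lk(j)=\mathbb E\xi^l\qquad\text{for all }u\text{ and }0\le l<q .$$
Thus $f(y)=\mathbb E\phi_\sigma(x-hS_y)$, where $S_y$ is uniformly bounded and shares its first $q-1$ moments with $N(0,\nu)$.

The target density is $\phi_{\sigma_h}(x)=\mathbb E\phi_\sigma(x-h\sqrt\nu\,G)$, where $G\sim N(0,1)$ and $\sigma_h^2=\sigma^2+\nu h^2$. Expand both expressions in $h$, holding the law of $S_y$ fixed. Their Taylor polynomials of degree $q-1$ agree, and both remainders are at most $Ch^qe^{C|x|}\phi_{\sigma_h}(x)$. Squaring the difference, dividing by $\phi_{\sigma_h}$ and integrating proves the claim. ∎

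*Proof of Theorem 4.1.* Choose $q\ge a/2+3$. We may assume $\eta=\nu h^2\le1$, since otherwise the bound is trivial.

**Step 1: Gaussianization.** Write each observation as the sum of independent $N(0,\Sigma-I/M)$ and $N(0,I/M)$ vectors. Given the first summands, all $nd$ entries are independent Gaussians of variance $1/M$.

Apply Lemma 6.5 and Pinsker's inequality conditionally, and then average. The output of the first stage is within
$$C\sqrt{nd}\,h^q\le Ch^2$$
of $N_d(0,\Sigma+\eta I)^{\otimes n}$ in total variation. We may therefore assume that it has exactly this law.

**Step 2: the pilots.** Put $k'=\lfloor n/C_2\rfloor$ and $\epsilon=5\varepsilon_{k'}+n^{-1/2}$. By Markov's inequality, $k'$ exact observations identify each point of an $\epsilon$-separated subset of $\Theta$ with probability at least $1/2$. By Fano's inequality and (4), such a subset has at most $4e^{Ck'\rho^2}$ points in a ball of radius $\rho$.

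For large $C_2$, Lemma 6.1 therefore applies with $k=\lfloor n/2\rfloor$. It provides pilots with risk at most $C\epsilon$, both from exact observations and from observations with covariance $\Sigma+\eta I$.

**Step 3: removing the added variance.** We have $T_\Gamma(\Gamma+\eta I)T_\Gamma=\Gamma$, $\|T_\Gamma\|_{\rm op}\le1$ and $\|T_\Gamma-I\|_{\rm op}\le M\eta/2$. Hence
$$\|T_\Gamma(\Sigma+\eta I)T_\Gamma-\Sigma\|_F=\|T_\Gamma(\Sigma-\Gamma)T_\Gamma-(\Sigma-\Gamma)\|_F\le M\eta\|\Sigma-\Gamma\|_F .$$

Condition on the first half, apply (4) with a larger $M$ and Pinsker's inequality, and average. At a total variation cost of $C\eta\sqrt n\,\epsilon$, we may replace the transformed second half by an exact sample *independent of the first half*. After this replacement, the same argument applies with the halves exchanged. The total error is at most $Ch^2(1+\sqrt n\,\varepsilon_{k'})$. ∎

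### 6.5 Proofs of Theorems 5.1 and 5.2

It remains to compute $\varepsilon_k$. These rates are standard, and we include the short arguments.

*Proof of Theorem 5.1.* Clip the eigenvalues of the sample covariance to the admissible interval. Clipping is a Frobenius projection onto a convex set of diameter $C\sqrt d$, so
$$\varepsilon_k\le C\sqrt{d\min(1,d/k)}.$$
After subtracting $\eta I$ from the sample covariance when appropriate, this estimator also serves as an efficiently computable pilot.

If $4^{-t}\sqrt d>1$, the upper bound is trivial. Otherwise $nd\le d^{a+1}\le2^{4(a+1)t}$, and Theorem 4.1 applies.

For the lower bound, assume $p\ge m$ and put $l=p-r\ge d/4$. Let $U$ and $V$ consist of the first $r$ coordinate vectors, and take
$$\Lambda=\lambda I_r,\qquad \Sigma_y=I_m,\qquad \Sigma_x=\operatorname{diag}(I_r,\ I_l+\omega B).$$
Here $B$ is symmetric, with zero diagonal and off-diagonal entries $\pm l^{-1/2}$.

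At least half of these matrices $B$ have operator norm below an absolute constant. Greedy selection from that half gives $e^{cl^2}$ matrices at mutual distance at least $c\sqrt l$. With $\omega^2=c\min(1,l/k)$, the resulting covariances lie in $\mathcal F$, and Fano's inequality gives
$$\varepsilon_k\ge c\sqrt{d\min(1,d/k)}.$$
Both lower bounds now follow from Theorem 3.1.

The matrices $I_d+\omega B$ give the same lower bounds for the experiment in (1). For its upper bound, note that Lemma 6.5 allows any mean. After the first stage, an orthogonal transformation of the sample produces $n-1$ centered observations and one independent observation with mean $\sqrt n\,\mu$.

Apply the second stage to the centered observations if there are at least two of them. At most two observations are left unchanged, at a cost of $C\eta\sqrt d$. Inverting the orthogonal transformation completes the proof. ∎

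*Proof of Theorem 5.2.* In either class, let $\widehat\Sigma$ minimize the Frobenius distance to the sample covariance $S$. The matrix $\widehat\Sigma-\Sigma$ has rank at most four and at most $2s$ nonzero rows. From $\|\widehat\Sigma-\Sigma\|_F^2\le2\langle S-\Sigma,\widehat\Sigma-\Sigma\rangle$, we get
$$\|\widehat\Sigma-\Sigma\|_F\le4\max_{|E|\le2s}\|(S-\Sigma)_{EE}\|_{\rm op}.$$
When $s\log(ed/s)\le k$, a net argument and a union bound show that the right side has expectation at most $C\sqrt{s\log(ed/s)/k}$. The two classes also have diameters at most $C\lambda$ and $C$, respectively. Theorem 4.1 gives both upper bounds.

For the lower bound in (i), take $\tau=\lambda$ and $v=(\sqrt{1-\omega^2},\omega u')'$. Let $u$ range over a Varshamov–Gilbert family of $(s-1)$-sparse unit vectors with constant separation and log-cardinality at least $cs\log(ed/s)$. For $\omega^2\le1/2$, the corresponding covariances have mutual distances of order $\lambda\omega$.

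Fano's inequality with $\omega^2=c\min\{1,s\log(ed/s)/(k\lambda^2)\}$ gives
$$\varepsilon_k^2\ge c\min\{\lambda^2,\ s\log(ed/s)/k\}.$$
Theorem 3.1 completes the proof. ∎
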